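# On the Critical Lipschitz Constant of Dynamic Stochastic Approximation for Non-Linear Multidimensional Systems

Claude

*Autonomous unpublished manuscript*

The root of an unknown regression function in $\mathbf R^k$ moves under known $\gamma$-Lipschitz maps, and the disturbances and observation errors have bounded second moments. The regression function grows at most linearly, is strongly monotone with respect to its root, and satisfies an angle condition with cosine $m\le 1/2$. Let $\Gamma$ be the supremum of those $\gamma$ for which every such system can be tracked with bounded mean square error by a non-randomized procedure. We prove that $\log\Gamma$ has order $m^2+m/\sqrt k+1/k^2$, up to a factor $\sqrt{\log 2k}$ in the middle term. For affine systems the order is $m^2+1/k$. For large $k$ and small $m$, randomization changes the non-linear result by logarithmic factors at most.

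## 1. INTRODUCTION

Dupač [4] adapted the method of Robbins and Monro [13] to a root with a linear trend. Uosaki [15] admitted non-linear trends on the real line.

Sorour [14] treated non-linear trends in $\mathbf R^k$. His convergence theorems need Lipschitz constants whose excess over one tends to zero. His theorem on convergence within bound, for a random trend, needs a strict contraction. Non-expansiveness is also assumed in the dynamic mirror descent of Hall and Willett [9].

A constant gain tolerates some expansion. Suppose that the regression function has growth constant $A$ and monotonicity constant $d$, and put $m=d/A$. One exact step can reduce the error by the factor $\sqrt{1-m^2}$, so Lipschitz constants below $(1-m^2)^{-1/2}$ can be handled. For a fixed root, Guille-Escuret, Goujaud, Ibrahim and Mitliagkas [7] showed that this factor is optimal as long as there are fewer steps than dimensions. On longer horizons, cutting-plane methods can do better [11]; see Gupta et al. [8] for a recent optimal bound in a related game with a fixed target. Such methods use the convexity of the set of possible roots, which a non-linear trend destroys.

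This leaves open how unstable a non-linear system may be before *no* procedure can follow its root. Xie and Guo [17] asked a question of this kind about the control of an unknown scalar system. Here the dynamics are known, and the difficulty comes from the unknown regression function.

Let $\Gamma(k,m)$ be the critical Lipschitz constant for non-randomized procedures under the conditions of Section 3, and let $\Gamma_{\rm aff}(k,m)$ be the same constant for affine trends. We prove, for $0<m\le1/2$,

$$c\Big(m^2+\frac{m}{\sqrt{k\log 2k}}+\frac1{k^2}\Big)\le\log\Gamma(k,m)\le C\Big(m^2+\frac m{\sqrt k}+\frac1{k^2}\Big),\tag{1.1}$$

$$c\Big(m^2+\frac1k\Big)\le\log\Gamma_{\rm aff}(k,m)\le C\Big(m^2+\frac1k\Big).\tag{1.2}$$

There are thus three regimes.

| Range of $m$ | Order of $\log\Gamma$ | Order of $\log\Gamma_{\rm aff}$ | Non-linear procedure |
|---|---|---|---|
| $m\ge k^{-1/2}$ | $m^2$ | $m^2$ | gradient-type step |
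| $k^{-3/2}<m<k^{-1/2}$ | $m/\sqrt k$, up to $\sqrt{\log 2k}$ | $1/k$ | Steiner point |
| $m\le k^{-3/2}$ | $1/k^2$ | $1/k$ | centerpoint |

In the first regime the classical step has the best possible order. In the other two it can be improved, and non-linear systems become harder to track than all affine ones with the same Lipschitz constant. We show that a logarithmic correction is really present inside the middle regime, but we only locate its power between $1/4$ and $1/2$. No computational efficiency is claimed for the procedures.

Section 4 proves convergence, Section 5 constructs systems that cannot be tracked, and Section 6 derives (1.1) and (1.2).

The middle term comes from the Gaussian width, which no non-expansive map can increase. Our estimate of the width lost in a cut adapts Lemma 3.2 of Bubeck, Klartag, Lee, Li and Sellke [3] on the Steiner point. The counterexamples use resisting oracles in the manner of [11]. Their main ingredient is a Lipschitz system that repeatedly regroups the possible roots at the vertices of a simplex.

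Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line, and $[q]=\{1,\dots,q\}$.

## 2. DESCRIPTION OF THE PROCEDURE

Let $\theta_n$ be the root of an unknown function $M_n:\mathbf R^k\to\mathbf R^k$, and let

$$\theta_{n+1}=g_n(\theta_n)+v_n ,\tag{2.1}$$

where the maps $g_n$ are known and the vectors $v_n$ are not. At time $n$ we choose an estimate $X_n$ and observe

$$Y_n=M_n(X_n)+W_n .\tag{2.2}$$

A *procedure* specifies a point $X_1$ and gives $X_{n+1}$ as a Borel function of $Y_1,\dots,Y_n$. A *randomized procedure* may also use an independent random seed. The observation points of the recursion in [14] are of this form.

Our procedures are built from rules for the following search problem. Fix $0<\mu\le1/4$. We are given non-expansive maps $h_1,\dots,h_N$ of $\mathbf R^k$ with $h_t(0)=0$. A hidden orbit satisfies $z_{t+1}=h_t(z_t)$ and $\|z_1\|\le1$. For $t=1,\dots,N$, a *rule* names a point $x_t$ and receives a unit vector $u_t$. It then names $x_{N+1}$. We require $\|x_t\|\le2$ for all $t$, whatever the answers are. The answers are *$\varepsilon$-correct* if

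$$(z_t-x_t,u_t)\ge\mu\|z_t-x_t\|-\varepsilon,\qquad t=1,\dots,N.\tag{2.3}$$

A rate $\lambda$ is *attainable* if there is $K_0=K_0(k,\mu)$ with the following property. For every even $N$ there is $\varepsilon=\varepsilon(N,k,\mu)>0$ such that, for any maps $h_t$, some rule achieves

$$\|x_{N+1}-z_{N+1}\|\le K_0e^{-\lambda N}\tag{2.4}$$

whenever the answers are $\varepsilon$-correct.

Let $d,m,\gamma$ be the constants of Section 3, and put $\mu=m/2$. The procedure works in blocks of $N+1$ observations. Suppose a block starts at time $n$. Let $R$ be the integer power of two in $[2\|Y_n\|/d,\,4\|Y_n\|/d)$, and define

$$c_0=X_n,\qquad c_{t+1}=g_{n+t}(c_t),\qquad h_t(z)=\frac{g_{n+t}(c_t+R\gamma^tz)-c_{t+1}}{R\gamma^{t+1}} .$$

Run the rule for these maps and set

$$X_{n+t}=c_t+R\gamma^tx_t,\qquad t=1,\dots,N+1 .\tag{2.5}$$

The answer $u_t$ is the point nearest to $-Y_{n+t}/\|Y_{n+t}\|$ in a fixed finite $(m/4)$-net of the unit sphere. Ties, and the case $Y_{n+t}=0$, are settled in a fixed way. If $Y_n=0$, put $R=0$ and $X_{n+t}=c_t$. The next block starts at time $n+N+1$.

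Because $R$ and $u_t$ take countably many values, the procedure is measurable for any rule.

## 3. CONDITIONS

The labels follow [14] where possible. Conditions on random objects are to hold almost surely.

*Conditions on the regression function*

**M 1:** $\|M_n(x)\|\le A\|x-\theta_n\|+B$, where $A>0$ and $B\ge0$.

**M 3:** For some $0<m\le1/2$,
$$(x-\theta_n,M_n(x))\ge m\|x-\theta_n\|\,\|M_n(x)\|\quad\text{whenever }\|x-\theta_n\|\ge B/A .$$

**M 5:** $(x-\theta_n,M_n(x))\ge d\|x-\theta_n\|^2$, where $0<d\le A$.

In [14] the angle condition is imposed with $m>1/\sqrt2$. Here it only names a parameter, since **M 1** and **M 5** imply **M 3** with $m=d/(2A)$.

*Condition on the trend*

**G 1:** $\|g_n(x)-g_n(y)\|\le\gamma\|x-y\|$ for all $n,x,y$, where $\gamma\ge1$.

*Conditions on the disturbances and the initial error*

**V:** $\mathsf E\|v_n\|^2\le\tau^2<\infty$.

**W:** $\mathsf E\|W_n\|^2\le\sigma^2<\infty$.

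**B 1:** $\mathsf E\|X_1-\theta_1\|^2<\infty$.

Call $\gamma$ *trackable* if, for all $A,d$ and every sequence $(g_n)$ satisfying **G 1**, some procedure achieves
$$\limsup_{n\to\infty}\mathsf E\|X_n-\theta_n\|^2<\infty$$
whenever the other conditions hold. The *critical constant* $\Gamma(k,m)$ is the supremum of the trackable $\gamma$. Restricting to affine $g_n$ defines $\Gamma_{\rm aff}$. Allowing general $g_n$ and randomized procedures defines $\Gamma_{\rm rand}$.

## 4. CONVERGENCE WITHIN BOUND IN THE CASE WHERE THE TREND IS EXPANDING

**Theorem 4.1.** Let **M 1**, **M 3**, **M 5** and **G 1** hold. Let $\log\gamma<\lambda$, where $\lambda$ is attainable for $\mu=m/2$. Then, for a suitable $N$, the procedure (2.5) satisfies

$$\|X_n-\theta_n\|\le K\Big(\varrho^n\|X_1-\theta_1\|+B+\sum_{i<n}\varrho^{\,n-i}\big(\|W_i\|+\|v_i\|\big)\Big),\tag{4.1}$$

where $K$ and $\varrho<1$ depend only on $k,m,A,d,\gamma,\lambda$. If also **V**, **W** and **B 1** hold, then

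$$\limsup_{n\to\infty}\mathsf E\|X_n-\theta_n\|^2\le K^2\Big(B+\frac{\sigma+\tau}{1-\varrho}\Big)^2 .\tag{4.2}$$

For affine $g_n$ it suffices that $\lambda$ be attainable for linear $h_t$.

**Proof.** Choose an even $N$ with
$$(8A/d)K_0\gamma^{N+1}e^{-\lambda N}\le1/4 .$$
Take the corresponding $\varepsilon$, which we may assume is at most $1$, and put
$$\delta=\min\{md\varepsilon/32,\ \varepsilon\gamma^{-N}/4\}.$$

For a block starting at time $n$, write
$$E=\|X_n-\theta_n\|,\qquad Z=B+\sum_{i=n}^{n+N}(\|W_i\|+\|v_i\|).$$
Let $\zeta_0=\theta_n$ and $\zeta_{t+1}=g_{n+t}(\zeta_t)$. By **G 1**, for $t\le N+1$,
$$\|\zeta_t-c_t\|\le\gamma^tE,\qquad\|\theta_{n+t}-\zeta_t\|\le\gamma^N\sum_{i=n}^{n+t-1}\|v_i\| .$$
By **M 1**, $R\le4(AE+B+\|W_n\|)/d$. Since $\|x_t\|\le2$, there is a constant $K_1$ such that in all cases

$$\|X_{n+t}-\theta_{n+t}\|\le K_1\Big(E+B+\|W_n\|+\sum_{i=n}^{n+t-1}\|v_i\|\Big),\qquad 1\le t\le N+1.\tag{4.3}$$

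Now suppose that $E>0$ and $Z\le\delta E$. Then **M 1** and **M 5** give $dE/2\le\|Y_n\|\le2AE$, so $E\le R\le8AE/d$. The points $z_t=(\zeta_t-c_t)/(R\gamma^t)$ form an orbit of the maps $h_t$, with $\|z_1\|\le1$. The normalized error $e_t=(\theta_{n+t}-X_{n+t})/(R\gamma^t)$ satisfies

$$\|e_t-(z_t-x_t)\|\le\gamma^N\delta\le\varepsilon/4 .\tag{4.4}$$

We claim that $(e_t,u_t)\ge\mu\|e_t\|-\varepsilon/2$ for $t\le N$. This is immediate if $\|e_t\|\le\varepsilon/4$. Otherwise the actual error exceeds $\varepsilon E/4\ge B/A$, so **M 3** applies. Moreover, **M 5** gives
$$\|W_{n+t}\|\le\delta E\le(m/8)\|M_{n+t}(X_{n+t})\| .$$
Hence the unit vectors in the directions of $Y_{n+t}$ and $M_{n+t}(X_{n+t})$ differ by at most $m/4$. Rounding to the net adds at most $m/4$. Thus $(e_t,u_t)\ge(m/2)\|e_t\|$, which proves the claim.

By the claim and (4.4), the answers are $\varepsilon$-correct. The error $E'$ at the start of the next block therefore satisfies
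$$E'\le R\gamma^{N+1}K_0e^{-\lambda N}+\gamma^N\delta E\le E/2 .$$
In the remaining cases $E\le Z/\delta$, and we use (4.3). So in every case
$$E'\le E/2+K_1(1+1/\delta)Z .$$
Iterating over the blocks and using (4.3) within the last block gives (4.1). Minkowski's inequality gives (4.2). Finally, affine maps $g_n$ produce linear maps $h_t$. ∎

It remains to find attainable rates. The next theorem supplies the middle term of (1.1).

**Theorem 4.2.** Put $\beta=\mu/\sqrt k$. The rate $\lambda=\beta\big/\big(8\sqrt{\log(6/\beta)}\big)$ is attainable.

**Proof.** Let $\xi$ be a standard Gaussian vector in $\mathbf R^k$. For a non-empty compact set $S$, put $F_S(\xi)=\max_{z\in S}(z,\xi)$. The maximizer $z_S(\xi)$ is almost surely unique and equals $\nabla F_S(\xi)$. The Gaussian width and the Steiner point of $S$ are
$$w(S)=\mathsf EF_S(\xi),\qquad s(S)=\mathsf Ez_S(\xi)=\mathsf E[\xi F_S(\xi)] ,$$
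the last equality being Gaussian integration by parts. The point $s(S)$ lies in the convex hull of $S$. Comparison with two-point subsets gives

$$\operatorname{diam}S\le\sqrt{2\pi}\,w(S).\tag{4.5}$$

We use two known inequalities. By the Sudakov–Fernique inequality [16], $w(h(S))\le w(S)$ for every non-expansive map $h$. By the Gaussian Poincaré inequality [2], an $L$-Lipschitz function of $\xi$ has variance at most $L^2$.

Let $S_1$ be the unit ball. The rule is
$$x_t=s(S_t),\qquad S_t'=\{z\in S_t:(z-x_t,u_t)\ge\mu\|z-x_t\|-\varepsilon\},\qquad S_{t+1}=h_t(S_t'),$$
with $x_t=0$ if $S_t$ is empty. All these sets lie in the unit ball. If the answers are $\varepsilon$-correct, then $z_t\in S'_t$.

Consider one step, drop the index $t$, and write $w=w(S)$, $w'=w(S')$. The maximizer $z_{S'}(\xi)$ depends only on the direction of $\xi$, which is independent of $\|\xi\|$. Therefore
$$w'=\mathsf E(z_{S'}(\xi)-x,\xi)\le\sqrt k\;\mathsf E\|z_{S'}(\xi)-x\| .$$
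Applying the inequality that defines $S'$ to $z_{S'}(\xi)$ and taking expectations, we get

$$(s(S')-x,u)\ge\beta w'-\varepsilon .\tag{4.6}$$

To bound the left side from above, put $D=F_S(\xi)-F_{S'}(\xi)$ and $\eta=-(\xi,u)$. That side equals $\mathsf E[\eta D]$, and $\mathsf ED=w-w'$. For a fixed $z_0\in S'$ we have $0\le D\le F_{S-z_0}(\xi)$. The last variable has mean $w$ and variance at most $(\operatorname{diam}S)^2\le2\pi w^2$. Hence $\mathsf ED^2\le9w^2$.

For $b>0$, the standard normal variable $\eta$ satisfies $\mathsf E[((\eta-b)^+)^2]\le e^{-b^2/2}$. By the Cauchy–Schwarz inequality,

$$\mathsf E[\eta D]\le b\,\mathsf ED+\mathsf E[(\eta-b)^+D]\le b(w-w')+3we^{-b^2/4}.\tag{4.7}$$

Take $b=2\sqrt{\log(6/\beta)}$, so that the last term is $\beta w/2$. Since $b\ge1\ge\beta$, inequalities (4.6) and (4.7) give
$$w'\le\frac{(b+\beta/2)w+\varepsilon}{b+\beta}\le\Big(1-\frac\beta{4b}\Big)w+\varepsilon=(1-\lambda)w+\varepsilon .$$

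The map $h_t$ does not increase the width. Thus $w(S_{N+1})\le\sqrt k\,e^{-\lambda N}+N\varepsilon$. With $\varepsilon=e^{-\lambda N}/N$, (2.4) follows from (4.5). ∎

The other terms come from the gradient step and from central cuts [1], [11], adapted to a moving target.

**Theorem 4.3.** The rates $\mu^2/2$ and $1/(2k(k+1))$ are attainable. For linear $h_t$, so is $1/(2ek)$.

**Proof.** Let $\Pi$ be the projection onto the unit ball. Put $x_1=0$, $r_1=1$ and
$$x_{t+1}=\Pi h_t(x_t+\mu r_tu_t),\qquad r_{t+1}^2=(1-\mu^2)r_t^2+2\mu r_t\varepsilon .$$
If $r=\|z_t-x_t\|\le r_t$, then (2.3) gives
$$\|z_t-x_t-\mu r_tu_t\|^2\le r^2-2\mu^2r_tr+\mu^2r_t^2+2\mu r_t\varepsilon\le r_{t+1}^2 .$$
The second inequality holds at $r=0$ and at $r=r_t$, hence in between by convexity. By induction, $\|z_t-x_t\|\le r_t$ for all $t$. As $\varepsilon\to0$, the number $r_{N+1}$ tends to $(1-\mu^2)^{N/2}$. This gives the first rate.

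For the other rates, write $N=2T$ and $f_t=h_{t-1}\circ\dots\circ h_1$, with $f_1$ the identity. Let $V_1$ be the ball of radius $2$ about the origin. For $t\le T$ put
$$V_{t+1}=\{z\in V_t:(f_t(z)-x_t,u_t)>0\}.$$
We choose $x_t$ so that $\operatorname{vol}V_{t+1}\le(1-p)\operatorname{vol}V_t$ for every possible answer. If $\operatorname{vol}V_t=0$, take $x_t=0$.

By Rado's theorem [12], every Borel probability measure on $\mathbf R^k$ has a point such that each closed half-space containing it has measure at least $1/(k+1)$. Apply this to the image under $f_t$ of the uniform distribution on $V_t$. This gives $p=1/(k+1)$.

For linear maps, $V_t$ is convex and we take the image of its centroid. By Grünbaum's theorem [6], a closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume. This gives $p=1/e$. In both cases $\|x_t\|\le2$.

Put $\varepsilon=3e^{-pT/k}$. If $\varepsilon>1$, the choice $x_{N+1}=0$ already gives (2.4) with $K_0=3$. Otherwise the ball of radius $\varepsilon$ about $z_1$ lies in $V_1$ and has larger volume than $V_{T+1}$. So one of its points is removed at some step $t\le T$, and then $(z_t-x_t,u_t)\le\varepsilon$. By (2.3),
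$$\|z_t-x_t\|\le\delta:=2\varepsilon/\mu .$$

Carry $x_1,\dots,x_T$ forward by the maps $h_t$, and call their images candidates. One candidate stays within $\delta$ of the hidden orbit. In each of the last $T$ steps, look for two remaining candidates more than $6\delta/\mu$ apart. If there are none, name $0$. Otherwise name their midpoint $x_t$, and discard one of the two, say $y$, for which $(y-x_t,u_t)\le0$.

The accurate candidate is never discarded. Indeed, if it is one of the two, then
$$(y-x_t,u_t)\ge\mu(\|y-x_t\|-\delta)-\varepsilon-\delta>0 .$$
Distances between candidates do not increase, and at most $T-1$ candidates can be discarded. At the end, every remaining candidate is therefore within $7\delta/\mu=42\mu^{-2}e^{-pN/(2k)}$ of $z_{N+1}$. Name one of them. ∎

## 5. DIVERGENCE IN THE CASE WHERE THE EXPANSION IS TOO STRONG

In this section $0<m\le1/2$, $d=1$, $A=1/m$, $B=0$ and $v_n=W_n=0$. Call an answer $y$ at the point $x$ *legal* for the root $\theta$ if

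$$(x-\theta,y)\ge\|x-\theta\|^2,\qquad\|y\|\le\|x-\theta\|/m .\tag{5.1}$$

A regression function with only legal values satisfies **M 1**, **M 3** and **M 5**.

Every legal answer is the value of such a function of the form $Q(\,\cdot-\theta)$, with $Q$ linear. On the span of $x-\theta$ and $y$, let $Q$ be the multiple of a rotation that takes $x-\theta$ to $y$. On the orthogonal complement, let $Q$ be the identity. Against a non-randomized procedure, it is therefore enough to supply legal answers to its queries.

We shall also use the following fact, which is checked directly:

$$\text{if }m\le1/10\text{ and }\|x\|\ge2\|\theta\|,\text{ then }y=5x\text{ is legal.}\tag{5.2}$$

A map $g$ *defeats* a procedure if, with $g_n=g$, there are a point $\theta_1$ and non-random regression functions with legal values for which $\mathsf E\|X_n-\theta_n\|\to\infty$ exponentially fast.

**Theorem 5.1.** If $\log\gamma>C(m^2+1/k)$, then $g(x)=\gamma x$ defeats every non-randomized procedure.

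**Proof.** Divide $X_n$, $Y_n$ and $\theta_n$ by $\gamma^{n-1}$. This preserves legality and puts the root at rest. We construct nested compact sets of roots for which the answers are legal, and take $\theta$ in their intersection. Put
$$s=\min\{k,\lfloor(432m)^{-2}\rfloor\}.$$

Suppose first that $s<64$, so that $m^2+1/k\ge c$. Given a ball of radius $r$ and a query $x$, choose $z$ within $r/2$ of the centre with $\|x-z\|\ge r/2$. The answer $\frac32(x-z)$ is legal for all $\theta$ within $r/20$ of $z$, since then $\|\theta-z\|\le\|x-z\|/10$. For these $\theta$ the error is at least $0.45r$. Continue with this smaller ball. Hence $\gamma>20$ suffices.

For $s\ge64$ we use a cube, as in [5]. Normalize the current cube to $[-2,2]^s\times\{0\}$, and consider the next $T=\lfloor s/2\rfloor$ queries $x_t$. Let $\epsilon_t=\pm1$ be the sign of the $t$-th coordinate of $x_t$, with $\operatorname{sign}0=1$. Answer $5x_t$ if $\|x_t\|>4\sqrt s$. Otherwise answer $72s\,\epsilon_t\mathbf e_t$, where $\mathbf e_t$ is the $t$-th basis vector.

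Choose $z\in\{\pm1\}^s$ whose $t$-th coordinate is $-\epsilon_t$ for $t\le T$. Choose its other coordinates so that, for each query, at least $s/8$ of them differ in sign from the corresponding coordinates of the query. This is possible: by Hoeffding's inequality, random signs fail with probability at most $Te^{-s/16}<1$.

Let $\theta\in z+[-\frac12,\frac12]^s$. For a query with $\|x_t\|\le4\sqrt s$ we have
$$\sqrt s/6\le\|x_t-\theta\|\le6\sqrt s,\qquad(x_t-\theta,\,72s\,\epsilon_t\mathbf e_t)\ge36s .$$
Since $432m\sqrt s\le1$, its answer is legal. The other answers are legal by (5.2), and those queries have error at least $2\sqrt s$. The cube shrinks by the factor $4$ in $T$ steps, so $\gamma^T>4$ suffices. ∎

For small $m$, a non-linear trend defeats all procedures at a much smaller expansion.

**Theorem 5.2.** If $\log\gamma>C(m^2+m/\sqrt k+1/k^2)$, then there is a $\gamma$-Lipschitz map $g:\mathbf R^k\to\mathbf R^k$ that defeats every non-randomized procedure.

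For $0<\epsilon<1/2$, $k\ge k(\epsilon)$ and $k^{-3/2+\epsilon}\le m\le k^{-1/2-\epsilon}$, it suffices that
$$\log\gamma>\frac{C_\epsilon\, m}{\sqrt k\,(\log k)^{1/4}} ,$$
where $C_\epsilon$ depends only on $\epsilon$.

**Proof.** By Theorem 5.1 we may assume that $k$ exceeds a large absolute constant and that $m\le1/(1296\sqrt k)$. Put $j=\lfloor(k-1)/3\rfloor$.

*Step 1: a system built from labels.* A *scheme* consists of positive integers $T,H,q$ with $Hq\le j$, a set $\Omega$ with $|\Omega|\le2^j$, and label maps $\ell_t:\Omega\to[q]^H$ for $t\in[T]$. Let $D_t(\omega,\omega')$ be the Hamming distance between $\ell_t(\omega)$ and $\ell_t(\omega')$. Put
$$\Delta_t=\max_{\omega,\omega'}\big(D_{t+1}(\omega,\omega')-D_t(\omega,\omega')\big)\ge0,\qquad\Delta=H+\sum_{t<T}\Delta_t .$$
For any scheme and any $\gamma>\gamma_0:=960^{1/T}$, we construct a $\gamma$-Lipschitz map $g$.

By comparison of volumes, a maximal $\frac12$-separated subset of the unit ball of $\mathbf R^j$ has at least $2^j$ points. So we can choose points $b(\omega)$, $\omega\in\Omega$, in this ball, at mutual distances at least $\frac12$. Put
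$$a=\frac1{2\sqrt\Delta},\qquad\rho_t^2=4-8a^2\sum_{i<t}\Delta_i\in[2,4].$$
If $\ell_t(\omega)=(i_1,\dots,i_H)$, define
$$p_t(\omega)=\big(\rho_tb(\omega),\ a\mathbf e_{i_1},\dots,a\mathbf e_{i_H}\big)\in\mathbf R^j\times(\mathbf R^q)^H .$$
Then
$$\|p_t(\omega)-p_t(\omega')\|^2=\rho_t^2\|b(\omega)-b(\omega')\|^2+2a^2D_t(\omega,\omega') .$$
This is non-increasing in $t$. For $\omega\ne\omega'$, the first term loses at least $2a^2\Delta_t$ in one step, and the second gains at most as much.

Write $n=rT+t$ with $r\ge0$ and $t\in[T]$, and call $r$ the epoch. For a sequence $\boldsymbol\omega=(\omega_0,\omega_1,\dots)$ in $\Omega$, put
$$P_n(\boldsymbol\omega)=\Big(p_t(\omega_r),\ \sum_{i\ge1}10^{-i}b(\omega_{r+i})\Big)\in\mathbf R^{k-1},$$
padding with zeros. We have $\|P_n\|\le3$.

Within an epoch, distances between these points do not increase. Between epochs $r$ and $r+1$ they increase by a factor at most $240$. Indeed, if two sequences differ at index $r$ or $r+1$, the old distance is at least $1/40$ and the new one is at most $6$. Otherwise the distance is multiplied by $10$.

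Put $s_n=\gamma_0^n240^{-r}\ge4^r$, and add a coordinate that records the time:
$$\theta_n(\boldsymbol\omega)=\big(s_nP_n(\boldsymbol\omega),\ K\gamma_0^n\big)\in\mathbf R^k .$$
Consider the assignment $\theta_n(\boldsymbol\omega)\mapsto\theta_{n+1}(\boldsymbol\omega)$. On points with the same $n$, it is well defined and $\gamma_0$-Lipschitz. Points with times $n>n'$ are at distance at least
$$\Lambda=K(\gamma_0^n-\gamma_0^{n'})\ge K\gamma_0^{n-1}(\gamma_0-1).$$
Their images are at distance at most $\gamma_0\Lambda+6\gamma_0^{n+1}$. For a sufficiently large $K$, this is at most $\gamma\Lambda$ for all $n>n'$.

By Kirszbraun's theorem [10], a Lipschitz map from a subset of $\mathbf R^k$ into $\mathbf R^k$ extends to $\mathbf R^k$ with the same constant. Let $g$ be such an extension.

*Step 2: legal answers.* Suppose that

$$648\,mq\sqrt\Delta\le1 .\tag{5.3}$$

At time $n$, move the origin to $(0,K\gamma_0^n)$ and divide queries and answers by $s_n$. The root becomes $P=(P_n(\boldsymbol\omega),0)$.

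Call a query $x$ *outer* if $\|x\|>6$, and *inner* otherwise. For an outer query, $5x$ is legal by (5.2).

Say that $x$ is *near* $\omega$ if its first $j$ coordinates are at distance less than $\frac14$ from $\rho_tb(\omega)$. A query is near at most one element of $\Omega$.

For $\nu\in[H]$, the $\nu$-th *guess* of $x$ is the first index $i$ at which its $\nu$-th label block has its largest coordinate. Let $y_\nu(x)$ equal
$$(81q/a)\big(\mathbf e_i-q^{-1}(1,\dots,1)\big)$$
in that block, and zero elsewhere. Then $(x,y_\nu(x))\ge0$.

Suppose that $x$ is inner and not near $\omega_r$, and that its $\nu$-th guess differs from the $\nu$-th entry of $\ell_t(\omega_r)$. Then $(P,y_\nu(x))=-81$. Using (5.3), we obtain
$$(x-P,y_\nu(x))\ge81\ge\|x-P\|^2,\qquad\|y_\nu(x)\|\le\frac{81q}a\le\frac1{4m}\le\frac{\|x-P\|}m .$$
Thus $y_\nu(x)$ is legal. For such queries, and for outer ones, the original error satisfies

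$$\|X_n-\theta_n\|\ge s_n/4\ge4^{r-1}.\tag{5.4}$$

*Step 3: the labels.* Let $q\ge2$ be even and put $L=\lfloor\log_2q\rfloor$. Suppose that $H^2\le L$ and $Hq\le j$. On a set $U$ with $q^3$ elements there are maps $\psi_1,\dots,\psi_L:U\to[q]$ with two properties.

1. For any sets $I_1,\dots,I_L\subset[q]$ of size at most $q/2$, some $u\in U$ has $\psi_i(u)\notin I_i$ for all $i$.
2. Two distinct elements of $U$ agree under at most six of the maps.

To see this, choose all values independently and uniformly. The first property fails with probability at most
$$2^{qL}(1-2^{-L})^{q^3}\le q^qe^{-q^2}<\tfrac12 .$$
The second fails with probability at most $\frac12q^6\,2^Lq^{-7}\le\frac12$.

Put
$$J=\lfloor L/H\rfloor,\qquad G=\lfloor j/(12L)\rfloor,\qquad T=GJHq/2,\qquad\Omega=U^G\times[T+1].$$
We call the last component of $\omega\in\Omega$ its tag. We have $q^{3G}\le2^{j/2}$ and $T\le j^2$, so $|\Omega|\le2^j$ for large $k$. Also $J\ge H$ and $JH\ge L/2$, and $G\ge j/(24L)$ for large $k$. Hence $T\ge jq/96$.

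Divide an epoch into $G$ parts, and each part into $J$ passes of $Hq/2$ steps. During pass $i$ of part $p$, the label of $\omega=(u_1,\dots,u_G,\text{tag})$ is
$$\big(\psi_{(i-1)H+1}(u_p),\dots,\psi_{iH}(u_p)\big).$$
Within a pass, $\Delta_t=0$. Between parts, $\Delta_t\le H$. Between passes of the same part, $\Delta_t\le6$: if $u_p=u_p'$ both Hamming distances vanish, and otherwise the earlier one is at least $H-6$. Therefore
$$\Delta\le G(H+6J)\le7GJ\le j/H .$$
It follows that (5.3) holds if

$$q\le\frac{\sqrt H}{648\,m\sqrt j}.\tag{5.5}$$

*Step 4: defeating a procedure.* In every pass, assign $q/2$ steps to each block $\nu\in[H]$. At these steps answer $y_\nu(x)$ to inner queries and $5x$ to outer ones. The answers do not depend on $\boldsymbol\omega$, so we may choose $\boldsymbol\omega$ afterwards.

In epoch $r$, each value $\psi_i(u_p)$ receives at most $q/2$ guesses during its assigned steps. By the first property of the maps $\psi_i$, we can choose $u_1,\dots,u_G$ so that all these guesses are wrong. Among the $T+1$ tags, one gives an element $\omega_r$ to which no query of the epoch is near. By Step 2, all answers are legal and (5.4) holds. Thus $g$ defeats the procedure, and
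$$\log\gamma_0=(\log960)/T\le C/(jq).$$

For the first assertion, take $H=1$ and the largest even $q\le j$ satisfying (5.5). Our assumption on $m$ gives $q\ge2$, and $1/(jq)\le C(m/\sqrt k+1/k^2)$.

For the second, take $H=\lfloor\sqrt{(\epsilon/2)\log_2k}\rfloor$ and the largest even $q$ satisfying (5.5). For large $k$ we have $ck^\epsilon\le q\le C\sqrt H\,k^{1-\epsilon}$, and so $H^2\le L$ and $Hq\le j$. Now $1/(jq)\le Cm/\sqrt{kH}$. ∎

The last proof chose the root after seeing the queries. With a different scheme, the same construction applies to randomized procedures.

**Theorem 5.3.** There are absolute constants $k_0$ and $m_0>0$ with the following property. If $k\ge k_0$, $m\le m_0$ and
$$\log\gamma>C\Big(m^2+m\sqrt{\frac{\log k}k}+\frac{\log^2k}{k^2}\Big),$$
then there is a $\gamma$-Lipschitz map that defeats every randomized procedure.

**Proof.** We use Steps 1 and 2 above. Let $q$ be a multiple of $12$, let $T=GHq/12$, and let $\Omega=([q]^H)^G\times[4T]$. An epoch has $G$ passes of $Hq/12$ steps. In pass $p$, the label of $\omega$ is its $p$-th component. Thus $\Delta\le GH$. We shall choose the parameters so that this is a scheme, (5.3) holds, and $G2^{-H}\le\frac14$.

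The *prescribed answer* to an outer query is $5x$. To an inner query it is $y_\nu(x)$, where $\nu$ is the first block with a wrong guess, or $0$ if all guesses are right. Call a query *good* if it is outer, or if it has a wrong guess and is not near $\omega_r$. In the normalized coordinates, let the regression function equal the prescribed answer at good points, and $x-P$ elsewhere. All its values are legal.

Fix the seed and $\omega_0,\dots,\omega_{r-1}$, and suppose that all queries before epoch $r$ were good. Let $\omega_r$ be uniform on $\Omega$, and run epoch $r$ with the prescribed answers. This run agrees with the true one up to and including the first query that is not good. It does not depend on the tag. So the probability that some query is near $\omega_r$ is at most $T/(4T)=\frac14$.

Consider one pass, given the labels of the earlier passes. Suppose that some inner query has all guesses right. Let $t_\nu$ be the first step of the pass at which an inner query has its first $\nu$ guesses right.

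The sequence $t_1\le\dots\le t_H$ determines the label, because it lets us reconstruct the run step by step. At step $t$, the earlier answers determine the query. The label entries with $t_\nu\le t$ can be read from the queries made so far. If the present query is inner and guesses all these entries correctly, its next guess, if there is one, must be wrong. So the present answer is determined as well.

The number of labels for which such a query occurs is therefore at most
$$\binom{Hq/12+H}{H}\le\big(e(q/12+1)\big)^H\le(q/2)^H .$$
Hence all queries of the epoch are good with probability at least $1-\frac14-G2^{-H}\ge\frac12$.

The event that all queries through epoch $r$ are good depends only on the seed and on $\omega_0,\dots,\omega_r$. By averaging, we can fix $\omega_0,\omega_1,\dots$ successively so that this event has probability at least $2^{-r-1}$ for every $r$. By (5.4), $\mathsf E\|X_n-\theta_n\|\ge2^{r-3}$ throughout epoch $r$.

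It remains to choose the parameters. If $m\le1/(7776\sqrt k)$, take $H=\lceil\log_24k\rceil$ and $G=\lfloor j/(2H^2)\rfloor$. Let $q$ be the largest multiple of $12$ that is at most $j/H$ and satisfies (5.5). Then $\Delta\le j/H$, $q^{HG}\le2^{j/2}$ and $T\ge cjq/H$. Thus
$$1/T\le C\big(m\sqrt{(\log k)/k}+(\log k)^2/k^2\big).$$

For larger $m$, take $G=1$, $q=12$ and $H=\min\{\lfloor j/12\rfloor,\lfloor(7776m)^{-2}\rfloor\}$. Then $T=H$ and $1/T\le Cm^2$.

In both cases, the requirements on the parameters hold when $k_0$ is large and $m_0$ is small. Since $\log\gamma_0=(\log960)/T$, the theorem follows. ∎

## 6. THE CRITICAL CONSTANT

**Theorem 6.1.** For all $k\ge1$ and $0<m\le1/2$, the bounds (1.1) and (1.2) hold. In the range of the second assertion of Theorem 5.2,
$$\frac{c\,m}{\sqrt k\,(\log k)^{1/2}}\le\log\Gamma(k,m)\le\frac{C_\epsilon\,m}{\sqrt k\,(\log k)^{1/4}} .$$
For $k\ge k_0$ and $m\le m_0$,
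$$\log\Gamma\le\log\Gamma_{\rm rand}\le C(\log k)^2\log\Gamma .$$

**Proof.** By Theorems 4.1–4.3, with $\beta=m/(2\sqrt k)$,
$$\log\Gamma\ge\max\Big\{\frac{m^2}8,\ \frac{\beta}{8\sqrt{\log(6/\beta)}},\ \frac1{2k(k+1)}\Big\}.$$
If $m\ge k^{-3/2}$, then $\log(6/\beta)\le4\log2k$. If $m<k^{-3/2}$, the middle term on the left of (1.1) is at most $C/k^2$. This proves the lower bound in (1.1). For affine trends, the rates $m^2/8$ and $1/(2ek)$ give the lower bound in (1.2).

The upper bounds follow from Theorems 5.1 and 5.2. The last assertion follows from Theorem 5.3 and the lower bound in (1.1). ∎

The same bounds apply to two classes of regression functions that are defined without an angle condition.

**Theorem 6.2.** For non-randomized procedures, the critical constants of each of the following classes satisfy (1.1) and (1.2), with other absolute constants.

(a) The functions satisfying only **M 1** and **M 5**, with given $A\ge2d$. Here $m=d/A$.

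(b) The gradients of $d$-strongly convex functions with $\kappa d$-Lipschitz gradient, with given $d$ and $\kappa\ge17$. Here $m=\kappa^{-1/2}$.

**Proof.** In (a), **M 3** holds with $d/(2A)$, which gives the lower bounds. The examples of Section 5, multiplied by $d$, give the upper bounds.

In (b), put $e=x-\theta_n$ and $y=M_n(x)$. Strong convexity gives $(e,y)\ge d\|e\|^2$. Convexity and smoothness give $(e,y)\ge\|y\|^2/(\kappa d)$. Hence **M 3** holds with $\kappa^{-1/2}$, and the lower bounds follow.

For the upper bounds, scale so that $d=\frac12$, and use Section 5 with $m'=2/\sqrt{\kappa-1}\le\frac12$. Let $y$ be a legal answer at $e\ne0$. Put $y'=y-e/2$ and
$$Q=\tfrac12I+\frac{y'y'^{\mathsf T}}{(e,y')} .$$
Then $Qe=y$. By (5.1), $(e,y')\ge\|e\|^2/2$ and $\|y'\|\le\|y\|\le\|e\|/m'$. So the eigenvalues of $Q$ lie between $\frac12$ and $\frac12+2/m'^2=\kappa/2$. Each answer used in Theorems 5.1 and 5.2 is therefore the gradient of a quadratic function of the required class with minimizer $\theta_n$. ∎

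Class (a) is the class of regression functions in Theorem 5.1 of [14]. The contraction assumed there can thus be replaced by an expansion whose logarithm is below the left side of (1.1), but not by one whose logarithm exceeds the right side.
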